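\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\Rdep}{R_{\mathrm{dep}}}

\begin{document}

\title[Worst-Case Collision Risks: A Max-Flow Approach]{Worst-Case Collision Risks under Sub-Barrier Certificates with Bounded Variance: A Max-Flow Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we ask how small a collision risk can be deduced from the hypotheses of the compositional data-driven method of Lavaei, Di Lillo, Censi and Frazzoli. These are a sub-barrier certificate for each agent, a small-gain condition, and a bound on the one-step variance of each certificate, which the method uses only to choose a sample size. We assume that the certificates share one collision level and that their drift inequalities keep each mean below a fraction $b<1$ of it. One forward recursion computes from the constants the value $F$ of a maximum flow. We construct agents with independent noises that satisfy the hypotheses and of which at least one collides with probability at least $1-e^{-F}$. Conversely, for independent noises this probability is at most $240\chi$ and at most $(1+O(\chi^{1/5}))\chi$, where $\chi=F/(1-b)^2$. Hence the worst-case risk is asymptotic to $F$ as $F,b\to0$, uniformly in the number of agents, the topology, the horizon and the small-gain margin. The proof rests on a dimension-free Kolmogorov inequality for networks. If the gain matrix also has row sums at most one, the bound $\chi$ holds for arbitrarily dependent noises. Without that condition, dependence can raise the risk by a factor proportional to the number of agents, and on our example every additive certificate loses this factor even for independent noises. We also limit what any procedure can certify from a given number of noise realizations. For the constants of the original $100$-vehicle platoon, whose union bound exceeds one, the worst-case risk lies between $7.03\times10^{-4}$ and $7.19\times10^{-4}$.
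\end{abstract}

\maketitle

\section{Introduction}

An operator or insurer of autonomous vehicles (AVs) needs a bound on the probability that some vehicle in a fleet collides. Models of the vehicles are seldom available, and a fleet is too large to analyze as one system. Compositional methods therefore summarize each vehicle by a few verified inequalities and compute the bound from these alone. When the bound is too large to be useful, there are two possible causes: the inequalities may allow a dangerous fleet, or the rule that combines them may be wasteful. To tell these apart, one has to know the largest risk that the inequalities allow.

The usual summary is a barrier certificate, whose expected one-step growth bounds the risk through a supermartingale inequality~\cite{Kushner,Prajna,Steinhardt}. Certificates of subsystems can be combined under small-gain conditions~\cite{Anand} and computed from sampled transitions~\cite{Salamati}; see~\cite{Survey} for a survey. Lavaei, Di Lillo, Censi and Frazzoli~\cite{LDCF} bring these steps together for black-box AVs. To estimate expectations from data, they assume a bound $Q_i$ on the one-step variance of the certificate of agent $i$ \cite[Lemma 4.3]{LDCF}. This bound does not enter their risk estimates \cite[Theorems 3.2, 6.1 and 7.2]{LDCF}.

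Our main contribution is to identify the best risk bound that all of these hypotheses imply together. Suppose that the certificates have a common collision level, that the small-gain condition holds, and that the drift inequalities keep each mean below a fraction $b<1$ of the collision level. We regard barrier value as a fluid that is routed by the gain matrix and withdrawn at each agent at a rate limited by $Q_i$. Let $F$ be the largest total withdrawal, in units of the collision level. We prove that the worst-case probability $\Rind$ that some agent collides, for independent noises, satisfies
\begin{equation*}
1-e^{-F}\le\Rind\le\chi\min\big\{240,\ 1+C\chi^{1/5}\big\},\qquad \chi=\frac{F}{(1-b)^2},
\end{equation*}
with an absolute constant $C$. This determines $\Rind$ up to an absolute factor when $b\le1/2$, and up to a factor $1+o(1)$ as $F,b\to0$. We also show that no sum of local functions can prove such an upper bound on all networks, and that sampling more states does not lower the floor $1-e^{-F}$ unless many more noise realizations are observed.

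Variance bounds have been used before to certify a single system. Cosner, Culbertson and Ames~\cite{Cosner} apply Freedman's inequality, which also needs an almost sure one-sided bound on the increments. Mestres et al.~\cite{Mestres} apply Cantelli's inequality one step at a time. For a scalar process, maximal inequalities that use only second moments are classical~\cite{Marshall,BM}. Our results go beyond these in three respects. First, they control the maximum over all agents and times with no loss in the size of the network or the horizon. By comparison, Chebyshev's inequality with a union bound can lose a factor of the order of the horizon even for one agent. Second, they combine the information in the drift with that in the variance, and the right combination depends on the topology. Third, the bound for independent noises is matched by an example for every admissible choice of constants, in the sense above. The main tool, Lemma~\ref{Lem:max}, combines the standard representation of a Markov kernel by random maps~\cite{PW} with the bisection argument of Chentsov and Billingsley \cite[Section 10]{Billingsley}.

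Section~\ref{Sec:problem} states the problem, and Section~\ref{Sec:flow} defines the flow. Section~\ref{Sec:lower} contains the lower bounds. Sections~\ref{Sec:dep} and~\ref{Sec:ind} give the upper bounds for dependent and independent noises. The platoon of~\cite{LDCF} serves as a running example, and the proofs are collected in the Appendix.

\section{Problem Description}\label{Sec:problem}

\subsection{Preliminaries and Notation}
We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. Inequalities, minima, maxima and positive parts of vectors are taken coordinatewise, and $\circ$ is the coordinatewise product. The vector of ones is $\one$, and $\one\{\cdot\}$ is an indicator. For a random variable $Z$, we put $\|Z\|_4=(\EE Z^4)^{1/4}$. All sets and maps are Borel.

\subsection{Certified Multi-Agent AVs}
There are $M$ agents and a horizon $T\ge1$. Agent $i$ has a Euclidean state set $X_i$, an initial set $X_{0_i}\subseteq X_i$, a collision set $X_{c_i}\subseteq X_i$, and a set of neighbors $\mathcal N_i\subseteq\{1,\dots,M\}\setminus\{i\}$. It evolves in $X_i$ by
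\begin{equation*}
x_i(k+1)=f_i(x_i(k),w_i(k),\varsigma_i(k)),\qquad w_i=(x_j)_{j\in\mathcal N_i}.
\end{equation*}
The vectors $\varsigma(k)=(\varsigma_1(k),\dots,\varsigma_M(k))$ are i.i.d.\ in $k$. We say that the \emph{noises are independent} if the coordinates of $\varsigma(k)$ are independent as well. Given $x(0)\in\prod_iX_{0_i}$, the \emph{collision risk} is
\begin{equation*}
\PP\big\{x_i(k)\in X_{c_i}\text{ for some }i\text{ and some }0\le k\le T\big\}.
\end{equation*}
This is the event of \cite[Theorem 7.2]{LDCF}. The smaller event of \cite[Theorem 6.1]{LDCF}, in which all agents collide at once, is treated in Section~\ref{Sec:dep}.

\begin{definition}\label{Def:profile}
A \emph{profile} consists of $M$, $T$, the sets $\mathcal N_i$, and constants $\lambda,\alpha_i>0$, $\kappa_i\in(0,1)$ and $\gamma_i,\rho_i,\psi_i,Q_i\ge0$. A network \emph{matches} the profile if there are functions $\B_i$, called sub-barrier certificates (SBCs), such that $\B_i\le\gamma_i$ on $X_{0_i}$, $\B_i\ge\lambda$ on $X_{c_i}$, and, for all $x_i,w_i$,
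\begin{align}
\B_i(x_i)&\ge\alpha_i\|x_i\|^2,\label{Eq:coercive}\\
\EE\big[\B_i(f_i(x_i,w_i,\varsigma_i))\big]&\le\kappa_i\B_i(x_i)+\rho_i\|w_i\|^2+\psi_i,\label{Eq:drift}\\
\operatorname{Var}\big[\B_i(f_i(x_i,w_i,\varsigma_i))\big]&\le Q_i.\label{Eq:var}
\end{align}
We denote by $\Rdep$ the supremum of the collision risk over all matching networks and initial states, and by $\Rind\le\Rdep$ the supremum over those with independent noises.
\end{definition}

Thus $\Rind$ and $\Rdep$ are the smallest risk bounds that can be deduced from the profile. If the SBCs come from data and are valid with confidence $1-\beta$, the upper bounds below apply with the same confidence.

The \emph{gain matrix} $K$ has entries $K_{ii}=\kappa_i$, $K_{ij}=\rho_i/\alpha_j$ for $j\in\mathcal N_i$, and zero otherwise. We collect the constants into vectors $\gamma,\psi,Q$ and define
\begin{equation*}
m(0)=\gamma,\qquad m(k)=Km(k-1)+\psi,\qquad b=\max_{i,\ 0\le k\le T}\frac{m_i(k)}{\lambda}.
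\end{equation*}
By~\eqref{Eq:coercive} and~\eqref{Eq:drift}, $\EE\B_i(x_i(k))\le m_i(k)$.

\begin{assumption}\label{Asm}
The profile satisfies $\one^\top K\le\one^\top$ and $b<1$.
\end{assumption}

\begin{remark}
The small-gain condition of \cite[Theorem 6.1]{LDCF} is the strict inequality $\one^\top K<\one^\top$. That paper allows a different level $\lambda_i$ for each agent. Our upper bounds then apply with $\lambda=\min_i\lambda_i$, provided $b<1$ for this level, but we claim sharpness only for a common level.
\end{remark}

{\bf Case Study: Vehicle Platooning.} The platoon in~\cite{LDCF} is a chain with $M=T=100$, $\lambda=10$, $\gamma_i=0.1$, $\psi_i=10^{-4}$, $\kappa_i=0.99$ and $\rho_i/\alpha_{i-1}=0.009$. Each expectation is estimated from $11$ noise samples, with error $0.08$ and failure probability $10^{-4}$. By the rule in \cite[Lemma 4.3]{LDCF}, this presupposes~\eqref{Eq:var} with
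\[
Q_i=11\cdot10^{-4}\cdot0.08^2=7.04\times10^{-6}.
\]
All row and column sums of $K$ are at most $0.999$, so $m_i(k)\le0.1$ and $b=0.01$. The bound of \cite[Theorem 7.2]{LDCF} on the collision risk is at least $\sum_i(\gamma_i+T\psi_i)/\lambda=1.1$. The figure of about $1\%$ reported there concerns a simultaneous collision of all $100$ vehicles.\footnote{We use only the reported constants. The rounded polynomial printed in~\cite{LDCF} is slightly negative at the state $(0.5,0)$, so it is not itself an SBC.}

\section{Barrier Flow}\label{Sec:flow}

An agent can exchange an amount $a\le\lambda$ of barrier value for a jump of height $\lambda$ with probability $a/\lambda$. The exchange preserves the mean and has variance at most $\lambda a$. It is therefore allowed whenever the amount is available and $a\le Q_i/\lambda$. This suggests the following quantity.

\begin{definition}
Put $y(0)=\gamma$ and, for $k=1,\dots,T$,
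\begin{equation}\label{Eq:flow}
z(k)=Ky(k-1)+\psi,\qquad a(k)=\min\{z(k),Q/\lambda\},\qquad y(k)=z(k)-a(k).
\end{equation}
The \emph{flow} of the profile is $F=\lambda^{-1}\sum_{k=1}^T\one^\top a(k)$. We also write $\chi=F/(1-b)^2$.
\end{definition}

Recursion~\eqref{Eq:flow} describes a fluid queueing network (cf.~\cite{CM}) with arrivals $\psi$, routing $K$ and service rates $Q/\lambda$. The next lemma is an instance of linear programming duality. We call $u(0),\dots,u(T)\in[0,1]^M$ a \emph{cut} if $u(k-1)\ge K^\top u(k)$ for $1\le k\le T$.

\begin{lemma}\label{Lem:cut}
Suppose $\one^\top K\le\one^\top$. Then~\eqref{Eq:flow} maximizes $\sum_k\one^\top a(k)$ among all withdrawals $0\le a(k)\le Q/\lambda$ that keep $y(k)\ge0$. Moreover, $F$ is the minimum over all cuts of
\begin{equation}\label{Eq:cut}
\frac1\lambda\Big(u(0)^\top\gamma+\sum_{k=1}^Tu(k)^\top\psi\Big)+\frac1{\lambda^2}\sum_{k=1}^T(\one-u(k))^\top Q.
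\end{equation}
\end{lemma}

\begin{remark}
The cut $u\equiv\one$ gives the first-moment expression $\sum_i(\gamma_i+T\psi_i)/\lambda$. The cut $u\equiv0$ gives $T\sum_iQ_i/\lambda^2$, which equals $F$ when $Q\le\lambda\psi$. One cannot simply choose the smaller term for each agent. If $T\ge2$ and an agent with $Q_1=0<\psi_1$ feeds an agent with $\gamma_2=\psi_2=0<Q_2$, then both smaller terms vanish, but $F>0$.
\end{remark}

\section{Lower Bounds on Certifiable Risks}\label{Sec:lower}

In this section, we realize the flow by scalar agents. Take $X_i=[0,\sqrt{2\lambda/\alpha_i}]$, $\B_i(x_i)=\alpha_ix_i^2$, $X_{0_i}=\{\B_i=\gamma_i\}$ and $X_{c_i}=\{\B_i\ge\lambda\}$, and let $\varsigma_i$ be uniform on $(0,1)$. The \emph{jump agent of height} $d\in(0,\lambda]$ is defined by
\begin{equation}\label{Eq:jump}
\begin{gathered}
\mu_i=\min\big\{\lambda,\ \kappa_i\B_i(x_i)+\rho_i\|w_i\|^2+\psi_i\big\},\qquad
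\hat a_i=\min\{\mu_i,\ Q_i/d,\ d\},\\
\B_i(f_i(x_i,w_i,\varsigma_i))=\mu_i-\hat a_i+d\,\one\{\varsigma_i<\hat a_i/d\}.
\end{gathered}
\end{equation}
Its state set is compact, and $\B_i$ and both sides of~\eqref{Eq:drift} are Lipschitz, as the data-driven step of~\cite{LDCF} requires.

\begin{theorem}\label{Thm:lower}
Under Assumption~\ref{Asm}, the jump agents of height $\lambda$ with independent noises match the profile and have collision risk at least $1-e^{-F}$. Hence $\Rind\ge1-e^{-F}$.
\end{theorem}

A procedure that reads the data could do better than one that reads only the profile. To limit this gain, we draw $\hat N_i$ unobserved noise values $\varsigma_{i1},\dots,\varsigma_{i\hat N_i}$ for each agent, all independent. A \emph{procedure} knows the profile, the sets and the SBCs. It may evaluate $f_i(x_i,w_i,\varsigma_{il})$ at any finite number of adaptively chosen arguments $(i,l,x_i,w_i)$, and it then outputs a number $\hat\delta$. It has \emph{confidence} $1-\beta$ if, on every matching network with independent noises, $\hat\delta$ is below the collision risk with probability at most $\beta$.

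\begin{theorem}\label{Thm:data}
Let Assumption~\ref{Asm} hold, and let $s\in(0,1]$ satisfy $sQ_i<\lambda^2$ for all $i$. There is a matching deterministic network with collision risk zero on which every procedure with confidence $1-\beta$ satisfies
\[
\PP\big\{\hat\delta<1-e^{-sF}\big\}\le\beta\prod_{i=1}^M\Big(1-\frac{sQ_i}{\lambda^2}\Big)^{-\hat N_i}.
\]
\end{theorem}

{\bf Case Study: Vehicle Platooning (continued).} Here $Q\le\lambda\psi$, so $F=7.04\times10^{-4}$ and $\Rind\ge7.03\times10^{-4}$. Take $\beta=0.02$ and $\hat N_i=11$, as in~\cite{LDCF}. On the safe network of Theorem~\ref{Thm:data} with $s=1$, a procedure certifies less than $7.03\times10^{-4}$ with probability at most $0.021$, however many states it samples. Suppose instead that each of the $244993\times11$ transitions per vehicle has its own noise value. With $s=0.1$, a procedure then certifies less than $7.03\times10^{-5}$ with probability at most $0.14$.

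\section{Compositionality Results for Dependent Noises}\label{Sec:dep}

We measure how strongly the network merges the influence of different agents by
\[
\nu(0)=\one,\qquad\nu(k)=\max\{\one,K\nu(k-1)\},\qquad\bar\nu=\max_{i,\ 0\le k\le T}\nu_i(k).
\]
If the row sums of $K$ are at most one, then $\bar\nu=1$.

\begin{theorem}\label{Thm:dep}
Let Assumption~\ref{Asm} hold.
\begin{enumerate}
\item[(i)] One has $\Rdep\le\bar\nu\chi$. In particular, if $K\one\le\one$, then
\[
1-e^{-F}\le\Rind\le\Rdep\le\frac{F}{(1-b)^2}.
\]
\item[(ii)] In a matching network, the probability that all agents are in their collision sets at a common time $k\le T$ is at most
\[
\frac{\bar\nu\,T\sum_iQ_i}{M\lambda^2(1-b)^2}.
\]
If $Q_i=Q_1\le\lambda\psi_i$ for all $i$, this probability is at least $1-(1-Q_1/\lambda^2)^T$ for some matching network with a common noise.
\end{enumerate}
\end{theorem}

{\bf Case Study: Vehicle Platooning (continued).} Since $\bar\nu=1$, we obtain
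\[
7.03\times10^{-4}\le\Rind\le\Rdep\le7.19\times10^{-4}.
\]
For a simultaneous collision of all vehicles, the worst case over dependent noises lies between $7.03\times10^{-6}$ and $7.19\times10^{-6}$. Both bounds of~\cite{LDCF}, which also allow dependent noises, can thus be divided by about $1500$ with no further data or hypotheses. The new bounds are within $3\%$ of the best possible.

\medskip
The proof of Theorem~\ref{Thm:dep}(i) uses an \emph{additive certificate}. By this we mean a nonnegative function $\Phi(x,k)=\sum_i\phi_i(x_i,k)$, with integrable terms, that is at least one at collision states and does not increase in expectation from the other states. Such a function bounds the risk by $\Phi(x(0),0)$. The next theorem shows that this kind of argument cannot remove $\bar\nu$.

\begin{theorem}\label{Thm:star}
Let $M\ge3$ and $0<q\le1/(4(M-1)^2)$. There is a profile with $T=2$, $\one^\top K\le\frac34\one^\top$, $b\le\frac12$, $\bar\nu\le M$ and $0<F\le2Mq$, and there are agents matching it, with the following properties. With a common noise, their collision risk is at least $MF/18$. With independent noises, every additive certificate for them has $\Phi(x(0),0)\ge MF/18$.
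\end{theorem}

\section{Compositionality Results for Independent Noises}\label{Sec:ind}

We now state the main result. For independent noises the factor $\bar\nu$ disappears on every network, and the leading constant is one.

\begin{theorem}\label{Thm:main}
Under Assumption~\ref{Asm}, for every $\theta\in(0,1)$,
\begin{equation}\label{Eq:main}
1-e^{-F}\le\Rind\le\frac{\chi(1+\sqrt\chi)}{(1-\theta)^2}+\Big(\frac{12}{\theta}\Big)^4\chi^2.
\end{equation}
Consequently, $\Rind\le240\chi$ and $\Rind\le\chi(1+C\chi^{1/5})$ for an absolute constant $C$. In particular, $\Rind/F\to1$ along every sequence of such profiles with $0<F\to0$ and $b\to0$, whatever the behavior of $M$, $T$ and $K$.
\end{theorem}

The proof uses an optimal cut to split each noise increment into two parts. The first parts form one nonnegative martingale, which is controlled by its mean. The second parts propagate through the network. Lemma~\ref{Lem:max} shows that their effect at every agent and time is at most the positive part of their total sum, plus an error whose tail is of second order in $F$.

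\begin{remark}
With independent noises, the agents of Theorem~\ref{Thm:star} have risk at most $960F$. Additive certificates of any degree therefore overestimate their risk by a factor at least proportional to $M$.
\end{remark}

\begin{remark}
The factor $(1-b)^{-2}$ cannot be reduced as a function of $b\in(0,1)$. Take $M=T=\lambda=1$, $\gamma_1=0$ and $\psi_1=b$, and let $Q_1\downarrow0$, so that $F=Q_1$. The jump agent of height $d=1-b+Q_1/(1-b)$ collides whenever it jumps, which has probability $Q_1/d^2=(1+o(1))\chi$.
\end{remark}

\section{Discussion}

We showed that, for a common collision level and under Assumption~\ref{Asm}, a maximum flow governs the best collision risk that follows from the hypotheses of~\cite{LDCF}. For independent noises, and for dependent noises when $K\one\le\one$, the flow is asymptotically exact as $F,b\to0$. For fixed $b$ and small $F$, a factor $(1-b)^{-2}$ remains between our bounds, and we have not determined the worst case for unequal levels $\lambda_i$. The constants and the exponent $1/5$ in Theorem~\ref{Thm:main} are not optimized, and Theorem~\ref{Thm:dep} is the better numerical tool when $\bar\nu$ is close to one. The lower bounds use rare large jumps. Going below them requires information that excludes such jumps, such as bounded increments~\cite{Cosner}, Gaussian noise, or many more noise realizations.

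\section{Appendix}

\subsection{Additional Lemmas}

The first lemma is a Kolmogorov inequality for networks. It bounds a fourth moment, although the increments need only have second moments.

\begin{lemma}\label{Lem:max}
Order $\mathcal I=\{1,\dots,M\}\times\{1,\dots,T\}$ in any fixed way. Let $(\eta_t)_{t\in\mathcal I}$ be a martingale difference sequence in this order, with conditional variances bounded by constants $v_t$. Write $\eta_i(k)=\eta_{(i,k)}$, $S=\sum_t\eta_t$ and $V=\sum_tv_t$. Let $P(1),\dots,P(T)$ be deterministic nonnegative matrices with column sums at most one, and put
\[
L(0)=0,\qquad L(k)=P(k)L(k-1)+\eta(k).
\]
Then there is a random variable $Z\ge0$ such that
\[
\max_{i,k}L_i(k)\le S_++Z,\qquad\|Z\|_4\le12\sqrt V.
\]
\end{lemma}

The second lemma interpolates between the inequalities of Markov and Chebyshev, with no loss to first order when $s=1$.

\begin{lemma}\label{Lem:two}
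Let $\xi_1,\dots,\xi_n$ be a martingale difference sequence with conditional variances bounded by constants $q_t$. Let $F_1\ge0$, $u_t\in[0,1]$ and $h_t=1-u_t$ be constants, and put
\[
W=F_1+\sum_tu_t\xi_t,\qquad S=\sum_th_t\xi_t,\qquad F=F_1+\sum_th_tq_t.
\]
If $W\ge0$ almost surely, then $\PP\{W+S_+\ge s\}\le(F+F^{3/2})/s^2$ for all $0<s\le1$.
\end{lemma}

\subsection{Proofs of Statements}

Dividing $\B_i,\alpha_i,\gamma_i,\rho_i,\psi_i$ by $\lambda$ and $Q_i$ by $\lambda^2$ leaves $K$, $b$ and $F$ unchanged. We therefore take $\lambda=1$, and we put $r=1-b$. For a matching network, let $Y_i(k)=\B_i(x_i(k))$, let $\mathcal F_k$ be generated by $\varsigma(0),\dots,\varsigma(k-1)$, and let $\zeta(k)=Y(k)-\EE[Y(k)\mid\mathcal F_{k-1}]$. Conditions~\eqref{Eq:coercive}--\eqref{Eq:var} give
\begin{equation}\label{Eq:Y}
0\le Y(k)\le KY(k-1)+\psi+\zeta(k),\qquad\EE[\zeta_i(k)^2\mid\mathcal F_{k-1}]\le Q_i,
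\end{equation}
and $0\le Y(0)\le\gamma$. Let $\tau$ be the first time at which $\max_iY_i(k)\ge1$. Then $\tau\ge1$, and the collision risk is at most $\PP\{\tau\le T\}$.

Given a cut $u$, we write $h(k)=\one-u(k)$ and $\tilde u(k)=K^\top u(k+1)$. For $1\le k\le T$,
\begin{equation}\label{Eq:h}
0\le\tilde u(k-1)\le u(k-1),\qquad K^\top h(k)\le\one-\tilde u(k-1).
\end{equation}

\begin{proof}\textbf{(Lemma~\ref{Lem:cut})}
For any admissible withdrawals and any cut,
\begin{equation}\label{Eq:dual}
u(k)^\top\big(a(k)+y(k)\big)=\tilde u(k-1)^\top y(k-1)+u(k)^\top\psi\le u(k-1)^\top y(k-1)+u(k)^\top\psi.
\end{equation}
Sum over $k$, drop the term $u(T)^\top y(T)\ge0$, and add the inequalities $h(k)^\top a(k)\le h(k)^\top Q$. This shows that $\sum_k\one^\top a(k)$ is at most~\eqref{Eq:cut}.

It remains to find a cut that gives equality for the withdrawals~\eqref{Eq:flow}. Put $u(T+1)=0$. For $k=T,\dots,1$, let $u_i(k)=1$ if $z_i(k)\le Q_i$, and $u_i(k)=\tilde u_i(k)$ otherwise. Finally, put $u(0)=\tilde u(0)$. This is a cut because $K^\top\one\le\one$. If $u_i(k)\ne\tilde u_i(k)$, then $y_i(k)=0$. Hence~\eqref{Eq:dual} is an equality and $u(T)^\top y(T)=0$. If $k\ge1$ and $h_i(k)>0$, then $a_i(k)=Q_i$. So every inequality used above is an equality.
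\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:lower})}
For any height $d\le1$, the value of $\B_i(f_i)$ in~\eqref{Eq:jump} lies in $[0,2]$, so it defines a point of $X_i$. Its mean is $\mu_i$, and its variance is at most $d\hat a_i\le Q_i$. Hence jump agents match the profile.

Let $d=1$. Since $\B_j=\alpha_jx_j^2$, we have $\mu=\min\{\one,KY+\psi\}$. Also $y(k)\le z(k)\le m(k)<\one$ by induction. As long as no agent has jumped, $Y$ therefore follows $y$, and agent $i$ jumps at step $k$ with probability $a_i(k)$, independently of the others. Every jump ends in the collision set. The risk is thus $1-\prod_{i,k}(1-a_i(k))\ge1-e^{-F}$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:data})}
Let $\mathcal A^1$ be the network of Theorem~\ref{Thm:lower} built with $sQ$ in place of $Q$. This replacement multiplies the value~\eqref{Eq:cut} of each cut by at least $s$, so $\mathcal A^1$ has risk at least $1-e^{-sF}$. Let $\mathcal A^0$ be obtained from $\mathcal A^1$ by deleting the indicator term in~\eqref{Eq:jump}. It is deterministic and satisfies $Y(k)\le m(k)<\one$, so its risk is zero. Both networks match the original profile, with the same sets and SBCs.

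Let $\mathcal E$ be the event that $\varsigma_{il}\ge sQ_i$ for all $i,l$. It has probability $\prod_i(1-sQ_i)^{\hat N_i}$. On $\mathcal E$, every evaluation of $\mathcal A^1$ returns the same value as that of $\mathcal A^0$, and the latter does not depend on the noise. Hence
\[
\beta\ge\PP_{\mathcal A^1}\{\hat\delta<1-e^{-sF}\}\ge\PP\{\mathcal E\}\,\PP_{\mathcal A^0}\{\hat\delta<1-e^{-sF}\}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:dep})}
Put $e(k)=(Y(k)-m(k))_+$ and $g_i(k)=e_i(k)^2/\nu_i(k)$, so that $g(0)=0$. By~\eqref{Eq:Y}, $e_i(k)\le|(Ke(k-1))_i+\zeta_i(k)|$. By the Cauchy--Schwarz inequality,
\[
(Ke(k-1))_i^2\le(K\nu(k-1))_i\,(Kg(k-1))_i\le\nu_i(k)\,(Kg(k-1))_i.
\]
Since $\nu_i(k)\ge1$, it follows that $\EE[g(k)\mid\mathcal F_{k-1}]\le Kg(k-1)+Q$. For a cut $u$, define
\[
\Phi(k)=u(k)^\top Y(k)+h(k)^\top g(k)+\sum_{l=k+1}^T\big(u(l)^\top\psi+h(l)^\top Q\big)\ge0.
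\]
Using~\eqref{Eq:Y} and~\eqref{Eq:h}, we obtain
\begin{equation}\label{Eq:super}
\EE[\Phi(k)\mid\mathcal F_{k-1}]-\Phi(k-1)\le-\big(u(k-1)-\tilde u(k-1)\big)^\top\big(Y(k-1)-g(k-1)\big).
\end{equation}

(i) Take an optimal cut, so that $\Phi(0)\le F$. Before time $\tau$ we have $g_i\le Y_i^2\le Y_i$, so $\Phi$ stopped at $\tau$ is a supermartingale. If $\tau\le T$ and $Y_i(\tau)\ge1$, then $\Phi(\tau)\ge u_i(\tau)+h_i(\tau)r^2/\bar\nu\ge r^2/\bar\nu$. Hence $\PP\{\tau\le T\}\le\bar\nu F/r^2$.

(ii) Take $u\equiv0$. The right side of~\eqref{Eq:super} vanishes, so $\Phi$ is a supermartingale without stopping. It starts at $T\sum_iQ_i$ and is at least $Mr^2/\bar\nu$ when all agents collide. The maximal inequality for nonnegative supermartingales gives the upper bound. For the lower bound, drive the jump agents of height one by a common noise. Up to the first jump, $\hat a_i=Q_1$ for every $i$. So at each step all agents jump together with probability $Q_1$, and otherwise none jumps.
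\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:star})}
Let $n=M-1$. Take $n$ leaves without neighbors and one hub whose neighbors are the leaves. Put $\lambda=\alpha_i=1$, $\kappa_i=1/4$, $\rho_i=1/2$, $\gamma_i=1/(2n)$, $\psi_i=0$ and $Q_i=q$. The column sums of $K$ are $3/4$ and $1/4$. At a leaf, $m$ decreases and $\nu=1$. At the hub, $m(1)\le3/8$, $m(2)\le5/32$, $\nu(1)=1/4+n/2$ and $\nu(2)=1/16+5n/8$. Hence $b\le1/2$ and $\bar\nu\le M$, and~\eqref{Eq:flow} gives $0<F\le2Mq$.

Let the leaves be jump agents of height $2/n$, and let the hub follow~\eqref{Eq:jump} with $\hat a_i=0$. At the first step, each leaf has $\mu_i=1/(8n)$ and $\hat a_i=qn/2$. With a common noise, all leaves then jump together with probability $qn^2/4$. In that case the hub sees $\rho_i\|w_i\|^2\ge\frac12\cdot n\cdot\frac2n=1$ and collides at time $2$. The risk is therefore at least $qn^2/4\ge n^2F/(8M)\ge MF/18$.

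The one-step expectation of an additive function depends only on the marginal laws of the noises. An additive certificate for these agents with independent noises is thus also one for the common noise, and its initial value is at least the risk just computed.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{Lem:max})}
For $A\subseteq\mathcal I$, write $\eta[A]=\sum_{t\in A}\eta_t$ and $v[A]=\sum_{t\in A}v_t$.

\emph{Step 1: disjoint sums.} Let $A,A'\subseteq\mathcal I$ be disjoint, and consider the process
\[
\big(\eta[A_{\le t}]^2+v[A_{>t}]\big)\big(\eta[A'_{\le t}]^2+v[A'_{>t}]\big),
\]
where the subscripts restrict a set in the martingale order. Each factor is a nonnegative supermartingale, and at each step at most one factor, known in advance, changes. So the product is a supermartingale, and
\begin{equation}\label{Eq:pair}
\EE\min\{|\eta[A]|,|\eta[A']|\}^4\le\EE\big[\eta[A]^2\eta[A']^2\big]\le v[A]\,v[A']\le\tfrac14v[A\cup A']^2.
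\end{equation}

\emph{Step 2: partial sums in any order.} Let $J=(t_1,\dots,t_n)$ be a deterministic list of distinct indices, not necessarily in the martingale order. Put $\sigma_0=0$, $\sigma_l=\eta_{t_1}+\dots+\eta_{t_l}$, and
\[
D(J)=\min_{0\le c\le n}\ \max_{0\le l\le n}\big|\sigma_l-\sigma_n\one\{l>c\}\big|.
\]
This is the distance of the partial sums from a path with a single step. Two facts follow directly from the definition:
\begin{enumerate}
\item[(a)] every prefix sum and every suffix sum of $J$ has modulus at most $|\eta[J]|+D(J)$;
\item[(b)] every block of consecutive terms of $J$ has sum at most $\eta[J]_++2D(J)$.
\end{enumerate}
We prove by induction on $n$ that
\begin{equation}\label{Eq:D}
\|D(J)\|_4\le6\sqrt{v[J]}.
\end{equation}
For $n\le1$ we have $D(J)=0$. Otherwise, split $J$ at a weighted median as $(J_1,t_p,J_2)$, with $v[J_1],v[J_2]\le v[J]/2$. Put $s_1=\eta[J_1]$, $s_0=\eta_{t_p}$, $s_2=\eta[J_2]$ and $D'=\max\{D(J_1),D(J_2)\}$. We may place the step at $t_p$, at its optimal position for $J_1$, or at its optimal position for $J_2$. By (a), these three choices give, respectively,
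\begin{align*}
D(J)&\le D'+\max\{|s_1|,|s_2|\},\\
D(J)&\le D'+\max\{|s_2|,|s_0+s_2|\},\\
D(J)&\le D'+\max\{|s_1|,|s_0+s_1|\}.
\end{align*}
Use the better of the first two bounds if $|s_1|\ge|s_2|$, and the better of the first and third otherwise. This gives $D(J)\le D'+\Delta$, where $\Delta$ is the largest of
\[
\min\{|s_1|,|s_2|\},\qquad\min\{|s_1|,|s_0+s_2|\},\qquad\min\{|s_2|,|s_0+s_1|\}.
\]
By~\eqref{Eq:pair}, $\EE\Delta^4\le\frac34v[J]^2$. By the induction hypothesis, $\EE(D')^4\le6^4(v[J_1]^2+v[J_2]^2)\le\frac12\,6^4v[J]^2$. Since $6\cdot2^{-1/4}+(3/4)^{1/4}<5.98$, Minkowski's inequality proves~\eqref{Eq:D}.

\emph{Step 3: averaging over forests.} Define a random forest $\pi$ on $\mathcal I$ as follows. Independently, each $(j,k)$ with $k<T$ chooses the parent $(i,k+1)$ with probability $P_{ij}(k+1)$, and no parent with the remaining probability. This is possible because the column sums are at most one. Let $p(\pi)$ be the probability of $\pi$, and let $A_\pi(i,k)$ consist of $(i,k)$ and its descendants. For $l\le k$, the probability that $(j,l)\in A_\pi(i,k)$ is $(P(k)\cdots P(l+1))_{ij}$. Therefore, for every realization of $\eta$,
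\[
L_i(k)=\sum_\pi p(\pi)\,\eta[A_\pi(i,k)].
\]
Let $J_\pi$ list all of $\mathcal I$ in a depth-first order of $\pi$. Each set $A_\pi(i,k)$ is a block of $J_\pi$, and $\eta[J_\pi]=S$. By (b), $L_i(k)\le S_++Z$ for all $i,k$, where $Z=2\sum_\pi p(\pi)D(J_\pi)$. Finally, \eqref{Eq:D} and Minkowski's inequality give $\|Z\|_4\le12\sqrt V$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{Lem:two})}
Since $W\ge0$,
\[
\one\{W+S_+\ge s\}\le\frac Ws+\frac{S_+(W+S_+)}{s^2}\le\frac{W+S(W+S)+S_-W}{s^2}.
\]
We have $\EE W=F_1$ and $W+S=F_1+\sum_t\xi_t$. By orthogonality, $\EE[S(W+S)]=\sum_th_t\EE\xi_t^2\le F-F_1$. It remains to show that $\EE[S_-W]\le F^{3/2}$.

Let $(\mathcal G_t)$ be the filtration, let $W_t$ and $S_t$ be the partial sums, and put $V_t=\sum_{l>t}h_l^2q_l$. Then $W_t=\EE[W\mid\mathcal G_t]\ge0$. Since $(S_t)_-\le|(S_{t-1})_--h_t\xi_t|$, the process $(S_t)_-^2+V_t$ is a supermartingale. Given $\mathcal G_{t-1}$, its value at $t$ is a nonincreasing function of $\xi_t$, while $W_t$ is a nondecreasing one. By Chebyshev's association inequality, the conditional expectation of their product is at most the product of their conditional expectations. So $((S_t)_-^2+V_t)W_t$ is a supermartingale, and $\EE[S_-^2W]\le V_0F_1\le F^2$. The Cauchy--Schwarz inequality now gives $\EE[S_-W]\le(\EE[S_-^2W]\,\EE W)^{1/2}\le F^{3/2}$.
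\end{proof}

\begin{proof}\textbf{(Theorem~\ref{Thm:main})}
The lower bound is Theorem~\ref{Thm:lower}. For the upper bound, take a matching network with independent noises, and put $\xi_i(k)=\zeta_i(k)\one\{k\le\tau\}$. Order the pairs $(i,k)$ by time and then by agent, and reveal $\varsigma_i(k-1)$ at step $(i,k)$. The variable $\xi_i(k)$ is determined by $\mathcal F_{k-1}$ and $\varsigma_i(k-1)$. By independence, the $\xi_i(k)$ therefore form a martingale difference sequence with conditional variances at most $Q_i$. Take an optimal cut $u$, and define
\[
F_1=u(0)^\top\gamma+\sum_{k=1}^Tu(k)^\top\psi,\qquad
W=F_1+\sum_{k=1}^Tu(k)^\top\xi(k),\qquad
S=\sum_{k=1}^Th(k)^\top\xi(k).
\]
By Lemma~\ref{Lem:cut}, $F=F_1+\sum_{k=1}^Th(k)^\top Q$. Let $\tau'=\min\{\tau,T\}$, and put
\[
c(k)=(u(k)-\tilde u(k))\circ Y(k)\ge0,\qquad G(k)=\sum_{l=0}^{k-1}\one^\top c(l).
\]

\emph{Step 1: the part controlled by the mean.} For $1\le k\le\tau'$, \eqref{Eq:Y} gives
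\[
u(k)^\top Y(k)+G(k)\le u(k-1)^\top Y(k-1)+G(k-1)+u(k)^\top(\psi+\xi(k)).
\]
Summing, and using $\xi(k)=0$ for $\tau'<k\le T$, we obtain
\begin{equation}\label{Eq:W}
W\ge u(\tau')^\top Y(\tau')+G(\tau')\ge0.
\end{equation}

\emph{Step 2: the part controlled by the variance.} In the manner of Doob's $h$-transform, define
\[
P_{ij}(k)=\frac{h_i(k)K_{ij}}{1-\tilde u_j(k-1)},
\]
with $P_{ij}(k)=0$ if the denominator vanishes. By~\eqref{Eq:h}, the numerator then vanishes too, and $P(k)$ has column sums at most one. Put $\eta(k)=h(k)\circ\xi(k)$ and $H(k)=h(k)\circ(Y(k)-m(k))$. Since $\one-\tilde u=h+(u-\tilde u)$ and $m\ge0$, we have, for $1\le k\le\tau'$,
\begin{align*}
H(k)&\le P(k)\big[(\one-\tilde u(k-1))\circ(Y(k-1)-m(k-1))\big]+\eta(k)\\
&\le P(k)\big[H(k-1)+c(k-1)\big]+\eta(k).
\end{align*}
Let $L$ and $Z$ be given by Lemma~\ref{Lem:max} for these $P$ and $\eta$, with $V=\sum_{i,k}h_i(k)^2Q_i\le F$. We have $H(0)\le0$, and all entries of a product of the matrices $P(k)$ lie in $[0,1]$. Iterating the last inequality therefore gives
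\begin{equation}\label{Eq:H}
H_i(\tau')\le L_i(\tau')+G(\tau')\le S_++Z+G(\tau')\qquad\text{for all }i.
\end{equation}

\emph{Step 3: combining the parts.} Suppose $\tau\le T$, and choose $i$ with $Y_i(\tau)\ge1$. By~\eqref{Eq:W} and~\eqref{Eq:H},
\[
r\le Y_i(\tau)-m_i(\tau)\le u_i(\tau)Y_i(\tau)+H_i(\tau)\le W+S_++Z.
\]
Lemma~\ref{Lem:two} and Markov's inequality for $Z^4$ now yield
\[
\PP\{\tau\le T\}\le\PP\{W+S_+\ge(1-\theta)r\}+\PP\{Z\ge\theta r\}
\le\frac{F+F^{3/2}}{(1-\theta)^2r^2}+\frac{12^4F^2}{\theta^4r^4}.
\]
Since $F\le\chi=F/r^2$, this proves~\eqref{Eq:main}.

If $\chi\le1/240$, the choice $\theta=4/5$ gives $\Rind\le\chi\big(25(1+\sqrt\chi)+15^4\chi\big)\le240\chi$. If $0<\chi\le1$, take $\theta=\chi^{1/5}/2$ and use $(1-\theta)^{-2}\le1+6\theta$ to get $\Rind\le\chi\big(1+(7+24^4)\chi^{1/5}\big)$. For $\chi=0$, \eqref{Eq:main} gives $\Rind=0$, and for $\chi$ above these ranges the two bounds follow from $\Rind\le1$. The last assertion follows because $(1-e^{-F})/F\to1$ and $\chi/F\to1$ as $F,b\to0$.
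\end{proof}

\end{document}
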